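# Spatial Coupling Finds the Minimum Fixed-Point Potential at a Dimension-Free Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatial coupling raises the threshold of a monotone vector recursion with a potential to its potential threshold. That threshold is defined by a minimum over all fixed points, and there can be exponentially many of them in the dimension.

We show that the coupled recursion solves this minimization at a rate that does not depend on the system. Consider a continuous monotone recursion with a potential, normalized to unit scale, on a compact convex ordered space of finite or infinite dimension. After $T$ iterations with coupling width $w$, one value at the terminated end of the chain gives the minimum fixed-point potential to within $1/w+6/\sqrt T$. For this recursion, both terms are necessary up to constants. Hence $O(\delta^{-4})$ evaluations of the update maps give additive error $\delta$ in every dimension. We deduce: (i) a polynomial-time approximation scheme for the potential threshold of protograph codes with bit degrees at least three on the BEC or BSC, (ii) a saturation bound on the BEC that depends only on the maximum bit degree, and (iii) an additive approximation of the replica formula for low-rank matrix estimation, using a number of MMSE evaluations independent of the rank.

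## I. Introduction

Spatially-coupled low-density parity-check (LDPC) codes [1] achieve capacity under belief propagation (BP) on binary memoryless symmetric (BMS) channels, as a consequence of threshold saturation [2], [3]. Yedla, Jian, Nguyen, and Pfister [4] proved saturation for monotone recursions $x\mapsto f(g(x))$ on $[0,1]^d$ that have a potential $U$. Their theorem applies when $U$ is positive at every non-zero fixed point. It requires a coupling width that grows with $d$ and with a Hessian bound.

Related arguments cover BMS channels [5], non-binary alphabets [6], and MacKay–Neal codes [7]. For scalar recursions, coupling is known to reach the global minimizer of the potential [8], and the speed of the decoding wave has been studied [9], [10]. For vector systems, a continuum approximation reaches the global minimizer if the boundary is fixed to it in advance [11].

To use the theorem of [4], one must know the minimum of $U$ over the fixed points. A scalar system can be searched directly. A vector system may have exponentially many incomparable fixed points, and iteration from the best and worst states finds only the two extreme ones. If $g$ acts coordinatewise, then $U$ is submodular and convex relaxations apply [12]–[14]. This fails in general, since a check node of degree two already contributes the term $+x_1x_2$. Dimension-free convergence of BP to a global optimum is known for ferromagnetic Ising models with fields of one sign [15], where the optimum is an extreme fixed point. We are not aware of a polynomial bound for the general problem.

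In this paper, we show that the coupled recursion of [4] is itself an efficient algorithm for it. Let $F$ be the functional that generates $f$, and let $y_0^{(T)}$ be the input to the first $f$-system of a half-infinite chain after $T$ iterations. For every normalized admissible system (Def. 1),

$$-\frac1w\;\le\;F\big(y_0^{(T)}\big)+\min_{x=f(g(x))}U(x)\;\le\;\frac1w+\frac6{\sqrt T}.$$

No smoothness or non-degeneracy is assumed. The states may be vectors, message densities, or positive semidefinite matrices.

The proof starts from a discrete form of the spatial integration of Kudekar, Richardson, and Urbanke [9] (see also [8], [16]). Two further observations lead to the bound. First, the boundary value is monotone in the profile, so it can be compared with a fixed point that the profile is not known to approach. Second, coupling on a ring leaves the minimum unchanged, and this controls the almost-fixed points met in finite time. Rings were used for a related purpose, through interpolation, in [17].

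## II. Admissible Systems

### A. Notation

Let $\mathcal X$ and $\mathcal Y$ be compact convex subsets of normed spaces. Each has a closed partial order $\preceq$ that is preserved by convex combinations, a least element $\mathbf 0$ at the origin, and a greatest element $\mathbf 1$. By compactness, monotone sequences converge.

Let $\langle\cdot,\cdot\rangle$ be a bilinear pairing, continuous on $\mathcal X\times\mathcal Y$, such that

$$\langle x'-x,\,y'-y\rangle\ge0\quad\text{whenever }x\preceq x',\ y\preceq y'. \tag{1}$$

We normalize it so that $\langle\mathbf 1,\mathbf 1\rangle=1$. We write $u_+=\max(u,0)$.

### B. Single-System Potential

**Definition 1.** An *admissible system* consists of continuous non-decreasing maps $f:\mathcal Y\to\mathcal X$ and $g:\mathcal X\to\mathcal Y$, together with continuous functionals $F$ and $G$ that vanish at $\mathbf 0$ and satisfy

$$F(y')-F(y)\ge\langle f(y),y'-y\rangle,\qquad G(x')-G(x)\ge\langle x'-x,g(x)\rangle \tag{2}$$

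for all pairs that are comparable, in either order.

**Definition 2.** Let $K(x)=\langle x,g(x)\rangle-G(x)$. The *potential* and the *Maxwell value* are

$$U(x)=K(x)-F(g(x)),\qquad M=-\min\{U(x): x=f(g(x))\}.$$

**Remark 1.** A vector admissible system of [4], at a fixed parameter $\varepsilon$, satisfies Def. 1 with $\langle x,y\rangle=yDx^\top/\operatorname{tr}D$, once its functionals are divided by $\operatorname{tr}D$. Indeed, (2) follows by integrating a monotone gradient along a segment. In the notation of [4], $M=(-\Delta E(\varepsilon))_+/\operatorname{tr}D$, and the potential threshold is $\varepsilon^*=\sup\{\varepsilon:M(\varepsilon)=0\}$.

For comparable pairs, (2) gives

$$\langle x,\,g(x')-g(x)\rangle\le K(x')-K(x)\le\langle x',\,g(x')-g(x)\rangle, \tag{3}$$

$$\langle f(y),\,y'-y\rangle\le F(y')-F(y)\le\langle f(y'),\,y'-y\rangle. \tag{4}$$

In particular, $K$ and $F$ are non-decreasing and take values in $[0,1]$.

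**Lemma 1** (cf. [4]). If $x$ is comparable with $f(g(x))$, then the iterates from $x$ converge to a fixed point $z$ with $U(z)\le U(x)$. Hence $U(x)\ge-M$. Also, $0\le M\le1$.

*Proof:* The iterates are monotone, so they converge to a fixed point. For $x'=f(g(x))$, (3) and (4) give

$$U(x')-U(x)\le\langle x'-f(g(x)),\,g(x')-g(x)\rangle=0,$$

and the same holds at each later step. The bounds on $M$ follow from $U(\mathbf 0)\le0$ and $U\ge-1$. ∎

## III. The Coupled System

### A. The Boundary Value

**Definition 3.** A *profile* is a non-decreasing sequence $a=(a_j)_{j\in\mathbb Z}$ in $\mathcal X$ with $a_j=\mathbf 0$ for $j<0$. Its limit is denoted by $a_\infty$. For an integer $w\ge1$, let

$$x_i=\frac1w\sum_{k=0}^{w-1}a_{i-k},\qquad y_j=\frac1w\sum_{k=0}^{w-1}g(x_{j+k}). \tag{5}$$

The *coupled update* $\Phi a$ is the profile with $(\Phi a)_j=f(y_j)$ for $j\ge0$. The *boundary value* is $B(a)=F(y_0)$. The *exact run* is given by $a^{(0)}_j=\mathbf 1$ for $j\ge0$ and $a^{(t+1)}=\Phi a^{(t)}$.

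Both $\Phi$ and $B$ are non-decreasing in $a$, and $(\Phi a)_\infty=f(g(a_\infty))$. The exact run is non-increasing in $t$.

**Remark 2.** This is the coupled system of [4] with its left end at position $0$ and its right end removed. The initialization $x_i=\mathbf 1$ used there gives iterates that lie between consecutive iterates of the exact run.

**Lemma 2.** For a profile $a$, let $R(a)=\sum_{j\ge0}\langle a_j-(\Phi a)_j,\;y_{j+1}-y_j\rangle$. Then

$$-\frac1w\le B(a)+U(a_\infty)-R(a)\le\frac{\langle a_\infty,g(a_\infty)\rangle}{w}\le\frac1w.$$

*Proof:* Let $b_i=g(x_i)$. Summing (3) along $(x_i)$ shows that $S\le K(a_\infty)\le S^+$, where

$$S=\sum_i\langle x_i,b_{i+1}-b_i\rangle=\sum_j\langle a_j,y_{j+1}-y_j\rangle,$$

$$S^+=\sum_i\langle x_{i+1},b_{i+1}-b_i\rangle=\sum_j\langle a_{j+1},y_{j+1}-y_j\rangle.$$

In each line, the second form follows from (5) by rearranging non-negative terms. Since $y_{j+1}-y_j=(b_{j+w}-b_j)/w$, property (1) gives

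$$S^+-S\le\frac1w\sum_j\langle a_{j+1}-a_j,\,g(a_\infty)\rangle=\frac{\langle a_\infty,g(a_\infty)\rangle}w.$$

In the same way, (4) places $F(g(a_\infty))-F(y_0)$ between $S'=\sum_{j\ge0}\langle f(y_j),y_{j+1}-y_j\rangle$ and $S'+1/w$. Subtract the two estimates and use $R(a)=S-S'$. ∎

**Lemma 3.** Along the exact run, $B(a^{(t)})$ is non-increasing, and its limit lies in $[M-1/w,\,M+1/w]$.

*Proof:* The run converges pointwise to a profile $a$ with $\Phi a=a$. Thus $R(a)=0$ and $a_\infty$ is a fixed point, so Lem. 2 gives $B(a)\le M+1/w$.

For the lower bound, let $x^*$ be a fixed point with $U(x^*)=-M$. Let $c^{(0)}_j=x^*$ for $j\ge0$, and let $c^{(t+1)}=\Phi c^{(t)}$. Since $c^{(1)}\preceq c^{(0)}$, this sequence is non-increasing, and so $R(c^{(t)})\ge0$. Also, $c^{(t)}_\infty=x^*$ and $c^{(t)}\preceq a^{(t)}$ for every $t$. By Lem. 2,

$$B(a^{(t)})\ge B(c^{(t)})\ge M-1/w. \qquad ∎$$

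**Corollary 1.** Let $\mathcal X'\subseteq\mathcal X$ and $\mathcal Y'\subseteq\mathcal Y$ be closed convex sets that contain $\mathbf 0$ and $\mathbf 1$, with $f(\mathcal Y')\subseteq\mathcal X'$ and $g(\mathcal X')\subseteq\mathcal Y'$. Then the restricted system has the same Maxwell value.

*Proof:* The two systems have the same exact run for every width. Apply Lem. 3 to both and let the width tend to infinity. ∎

### B. Convergence in Finite Time

After finitely many iterations, a profile may be nearly flat at a point that is far from every fixed point. The next lemma shows that, on average, such points cannot have potential much below $-M$.

**Lemma 4.** If a profile satisfies $\Phi a\preceq a$, then for every $N\ge1$,

$$\sum_{n=0}^{N-1}U(a_n)\ge-NM-4w.$$

*Proof:* Let $P=N+w$. Give $\mathcal X^P$ and $\mathcal Y^P$ the product orders and the average of the $P$ pairings. For $z\in\mathcal X^P$, define $\hat x(z)$ and $\hat y(z)$ by (5), with indices modulo $P$.

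For $J\subseteq\mathbb Z_P$, let $f_J$ apply $f$ at the positions in $J$ and return $\mathbf 0$ elsewhere. The pair $(f_J,\hat y)$ is an admissible system, with functionals $\frac1P\sum_{j\in J}F(y_j)$ and $\frac1P\sum_iG(\hat x_i)$. This follows from (2), because the two averages in (5) are adjoint. Its potential is

$$U_J(z)=\frac1P\Big[\sum_iK(\hat x_i)-\sum_{j\in J}F(\hat y_j)\Big].$$

For $J=\mathbb Z_P$, the constant vectors form an invariant copy of the single system. By Cor. 1, the full ring therefore has Maxwell value $M$.

Now take $J=\{0,\dots,N-1\}$ and $z=(a_0,\dots,a_{N-1},\mathbf 0,\dots,\mathbf 0)$. For $0\le i<P$ we have $\hat x_i\preceq x_i$, with equality if $i<N$. For $j\in J$ we have $\hat y_j\preceq y_j$, with equality if $j\le N-w$. Hence $f_J(\hat y(z))\preceq z$, and Lem. 1 gives a fixed point $z'$ of this system with $U_J(z')\le U_J(z)$.

The update of the full ring moves $z'$ upward. By Lem. 1 again, and because $F\ge0$,

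$$-M\le U_{\mathbb Z_P}(z')\le U_J(z')\le U_J(z). \tag{6}$$

Finally, $x_i\preceq a_i$ and $y_j\succeq g(a_{j-w+1})$. Since $K$ and $F$ are monotone with values in $[0,1]$, the point $z$ satisfies

$$\sum_iK(\hat x_i)\le\sum_{n=0}^{N-1}K(a_n)+w,\qquad\sum_{j\in J}F(\hat y_j)\ge\sum_{n=0}^{N-1}F(g(a_n))-2w.$$

Thus $PU_J(z)\le\sum_{n=0}^{N-1}U(a_n)+3w$. Combine this with (6) and $PM\le NM+w$. ∎

**Lemma 5.** Let $\Phi a\preceq a$, and let $\rho(a)=\frac1w\sum_{j=0}^{N-1}\langle a_j-(\Phi a)_j,\mathbf 1\rangle$. Then

$$B(a)\le M+\frac1w+\frac{8w}N+\rho(a).$$

*Proof:* For $w\le n<N$, consider the profile $\bar a_j=a_{\min(j,n)}$. It has $\bar y_j=y_j$ for $j\le n-w$, so $B(\bar a)=B(a)$.

The terms of $R(\bar a)$ with $j<n-w$ sum to at most $\rho(a)$. Each remaining term is at most $\langle\mathbf 1,\bar y_{j+1}-\bar y_j\rangle$, so these terms sum to at most

$$\langle\mathbf 1,\,g(a_n)-y_{n-w}\rangle\le\langle\mathbf 1,\,y_{n+w}-y_{n-w}\rangle=:o_n.$$

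Lem. 2, applied to $\bar a$, now gives

$$B(a)+U(a_n)\le1/w+\rho(a)+o_n. \tag{7}$$

By telescoping, $\sum_no_n\le2w$. For $0\le n<w$, the left side of (7) is at most $2$. Sum over $0\le n<N$, apply Lem. 4, and divide by $N$. ∎

The following definition allows the chain to be truncated and the updates to be rounded upward.

**Definition 4.** An *$(N,\eta)$-run* is a sequence of profiles that starts as the exact run does and satisfies

$$\Phi a^{(t)}\preceq a^{(t+1)}\preceq a^{(t)},\qquad\langle a^{(t+1)}_j-(\Phi a^{(t)})_j,\mathbf 1\rangle\le\eta\quad(0\le j<N).$$

**Theorem 1.** For every admissible system and all integers $w,T\ge1$, the exact run satisfies

$$-\frac1w\le B(a^{(T)})-M\le\frac1w+\frac6{\sqrt T}. \tag{8}$$

Every $(N,\eta)$-run satisfies

$$-\frac1w\le B(a^{(T)})-M\le\frac1w+\frac{8w}N+\frac Nw\Big(\frac1T+\eta\Big). \tag{9}$$

*Proof:* By induction, an $(N,\eta)$-run dominates the exact run, so Lem. 3 gives the lower bounds.

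For each $j$, the quantities $\langle a_j^{(t)}-a_j^{(t+1)},\mathbf 1\rangle$ sum over $t$ to at most $1$. Hence some $t<T$ has

$$\rho(a^{(t)})\le\frac Nw\Big(\frac1T+\eta\Big).$$

Since $B(a^{(T)})\le B(a^{(t)})$, Lem. 5 proves (9).

The exact run is an $(N,0)$-run for every $N$. The choice $N=\lceil3w\sqrt T\rceil$ gives (8) for $T\ge9$. For $T<9$, it follows from $B\le1$ and $M\ge0$. ∎

**Corollary 2.** For $0<\delta<1$, the Maxwell value of any admissible system can be found to within $\delta$ from $O(\delta^{-4})$ evaluations of $f$ and $g$, arranged in $O(\delta^{-2})$ parallel rounds, and one evaluation of $F$.

*Proof:* Take $w=\lceil7/\delta\rceil$, $T=w^2$, and $N=3w^2$. Update the positions $0\le j<N$ by $\Phi$ and hold the later positions at $\mathbf 1$. This update is monotone and maps profiles to profiles, so it generates an $(N,0)$-run. By (9), the error is at most $7/w$. The same bound holds for any $\eta\le1/(9w^2)$. ∎

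**Remark 3.** The same run contains an approximate minimizer. Take an iterate $a$ with $\rho(a)\le3/w$, and let $w\le n<N$. By (7), $U(a_n)\le-M+5/w+o_n$. Both $a_n$ and $f(g(a_n))$ lie between $(\Phi a)_{n-w}$ and $a_{n+w}$. The sizes $\langle a_{n+w}-(\Phi a)_{n-w},\mathbf 1\rangle$ of these intervals sum to at most $2w+3$. For some $n$, therefore, this size and $o_n$ are both $O(\delta)$.

### C. Sharpness of the Rate

**Theorem 2.** For all $w,T\ge1$, there is an admissible system on a cube $[0,1]^d$ whose exact run satisfies

$$B(a^{(T)})-M\ge\max\Big\{\frac1{2w},\ \frac1{1088\sqrt T}\Big\}.$$

*Proof:* The scalar system $f\equiv1$, $g(x)=\min(1,wx)$ has $B(a^{(T)})=1$ and $M=1-1/(2w)$. This gives the first bound. Let $d=\lceil16\sqrt T\rceil\le17\sqrt T$. If $w<16d$, the first bound implies the second, so assume $w\ge16d$. We build a system whose fronts move like a divisible sandpile [18] on a cycle.

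*The system.* Index the coordinates by $k\in\mathbb Z_d$ and let $\langle x,y\rangle=\frac1d\sum_kx_ky_k$. Set

$$\alpha=\frac1{2d},\qquad\gamma=\frac\alpha{64},\qquad\chi_k=\cos\frac{2\pi k}d,\qquad\theta_k=\frac12+\alpha\chi_k.$$

With $\sigma(u)=\min\{1,(1+u/\gamma)_+\}$ and $m_k=(y_k+y_{k+1})/2$, define

$$g_k(x)=\sigma(x_k-\tfrac12),\qquad f_k(y)=\tfrac12\big[\sigma(m_{k-1}-\theta_{k-1})+\sigma(m_k-\theta_k)\big].$$

The functionals are $G(x)=\frac1d\sum_k\int_{-\infty}^{x_k-1/2}\sigma$ and $F(y)=\frac1d\sum_k\int_{-\infty}^{m_k-\theta_k}\sigma$.

*The Maxwell value.* For $y=g(x)$, we have $K(x)\ge(\frac12-\gamma)\frac1d\sum_ky_k$. Hence

$$-U(x)\le2\gamma+\frac1d\sum_k\Big[(m_k-\theta_k)_+-\frac{m_k}2\Big].$$

The sum is convex in $y$, so it is largest at a vertex of the cube. It vanishes at the two constant vertices. At any other vertex, at least two of the $m_k$ equal $\frac12$, and the sum is at most $d\alpha-\frac12=0$. Thus $M\le\alpha/32$.

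*The run.* Let $\varphi_k=(\chi_k+\frac12)_+^2$, so that $\varphi_k\ge\chi_k+\frac14$. At time $t\le T$, put $p_k=t\alpha\varphi_k$. The $C^1$ function $(\cos u+\frac12)_+^2$ has derivative at most $3$ in absolute value and second derivative at most $3$. Since $T\le d^2/256$, it follows that

$$|p_k-p_{k-1}|\le\tfrac14,\qquad\bar p_k:=\tfrac14(p_{k-1}+2p_k+p_{k+1})\le p_k+\tfrac\alpha8.$$

We claim that

$$[a_j^{(t)}]_k\ge\tfrac12\big(\mathbb 1\{j\ge wp_{k-1}\}+\mathbb 1\{j\ge wp_k\}\big).$$

This holds at $t=0$. If it holds at time $t$, then $[x_i]_k$ is at least the mean of $\min(1,i/w-p_l)$ over $l\in\{k-1,k\}$. So $g_k(x_i)=1$ once $i/w\ge u_k:=\frac12(p_{k-1}+p_k+1)$. This gives $[y_j]_k\ge\min\{1,\frac{j-1}w+1-u_k\}$. Since $|u_{k+1}-u_k|\le\frac14$,

$$m_k(y_j)\ge\min\Big\{\frac34,\ \frac{j-1}w+\frac12-\bar p_k\Big\}. \tag{10}$$

As $1/w\le\alpha/8$, we get $m_k(y_j)\ge\theta_k$ whenever $j/w\ge p_k+\alpha\varphi_k$. This proves the claim at time $t+1$.

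At least $d/4$ indices have $\chi_k\le-\frac12$. For these, $p_k=0$, and (10) at time $T$ gives $m_k(y_0)-\theta_k\ge\alpha/4$. Hence $B(a^{(T)})\ge\alpha/16$, and

$$B(a^{(T)})-M\ge\frac{\alpha}{32}=\frac1{64d}\ge\frac1{1088\sqrt T}. \qquad ∎$$

## IV. Applications

By Rem. 1, Cor. 2 applies directly to the Slepian–Wolf and multiple-access systems of [4]. This section treats systems whose states are densities or matrices.

### A. Protograph Codes on BMS Channels

Identify a BMS density with the law of $\tau=|\tanh(L/2)|\in[0,1]$, where $L$ is the log-likelihood ratio. Write $x\preceq x'$ if $x'$ is degraded with respect to $x$. This means that $\int\phi\,dx\le\int\phi\,dx'$ for all concave non-increasing $\phi$. The perfect channel $\Delta_\infty$ serves as the origin, and the useless channel $\Delta_0$ is $\mathbf 1$.

Let $\circledast$ and $\boxtimes$ be the bit-node and check-node operations. Let $H(x)=\int h_2(\frac{1-\tau}2)\,dx$, where $h_2$ is the binary entropy. We use the following facts from [5, Sec. II].

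- The densities form a compact convex set in the entropy distance, which comes from a norm. The order is closed and is preserved by mixing. Both operations and $H$ are continuous and monotone.
- The duality rule $H(x\circledast z)+H(x\boxtimes z)=H(x)+H(z)$ holds.
- If $x\preceq x'$ and $z\preceq z'$, then $H((x'-x)\circledast(z'-z))\ge0$.
- With $\mu_r(x)=\int\tau^{2r}dx$, one has $H=1-\sum_{r\ge1}\frac{\mu_r}{2r(2r-1)\ln2}$. Each $\mu_r$ is non-increasing and is multiplicative under $\boxtimes$.

Consider a protograph with $d$ edges and no isolated nodes, in which bit $v$ is sent through a channel $c_v$. A state assigns a density to every edge. For an edge $k$ joining bit $v$ to check $u$, the density-evolution maps are

$$f_k(y)=c_v\circledast\Big(\mathop{\circledast}_{l\in\partial v\setminus k}y_l\Big),\qquad g_k(x)=\mathop{\boxtimes}_{l\in\partial u\setminus k}x_l.$$

Let $z_v=\circledast_{l\in\partial v}\,y_l$, and define

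$$\langle x,y\rangle=\frac1d\sum_kH(x_k\circledast y_k),\qquad F(y)=\frac1d\sum_vH(c_v\circledast z_v),$$

$$G(x)=\frac1d\Big[\sum_kH(x_k)-\sum_uH\Big(\mathop{\boxtimes}_{l\in\partial u}x_l\Big)\Big].$$

Property (1) is the third fact above. To check (2), change the coordinates one at a time. This writes $F(y')-F(y)$ as $\frac1d\sum_kH((y_k'-y_k)\circledast e_k)$, where $e_k$ lies between $f_k(y)$ and $f_k(y')$. The third fact then gives (2) for $F$. By the duality rule, the same argument applies to $G$.

The system is therefore admissible. Its boundary value is the sum of the BP entropies of the bits at the first position, divided by $d$. On the BEC, Cor. 1 shows that $M$ agrees with the Maxwell value of the protograph recursion in [4].

Parameterize the BEC and the BSC by $\varepsilon=1-\mu_1(c)$. This is the erasure probability for the BEC and $4p(1-p)$ for the BSC with crossover probability $p$. When every bit uses the channel $c_\varepsilon$, let $\varepsilon^*=\sup\{\varepsilon:M(\varepsilon)=0\}$.

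**Theorem 3.** Count real arithmetic operations, logarithms, and square roots at unit cost.

1. For any protograph and any BMS channels with finite output alphabets, $M$ can be computed to within $\delta$ in time polynomial in $d$, $1/\delta$, and the alphabet sizes.
2. If every bit has degree at least three, then the potential threshold $\varepsilon^*$ on the BEC or BSC can be computed to within $\delta$ in time polynomial in $d$ and $1/\delta$.

*Proof:* For part 1, define a quantizer on the grid $\{0,\frac1m,\dots,1\}$, with $m\ge2$. Split each mass between its two neighboring grid points so as to preserve its mean, and then apply $\tau\mapsto(\tau-\frac1m)_+$.

The adjoint of this map preserves the class of concave non-increasing functions, so the quantizer is monotone. It moves mass only toward $0$, and by at most $2/m$. It therefore degrades its input and raises its entropy by at most $h_2(1/m)$.

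Carry out the run of Cor. 2, quantizing each channel and the result of each binary operation. The quantized update is monotone, maps profiles to profiles, and dominates $\Phi$. For $x\preceq x'$, the duality rule and monotonicity give $0\le H((x'-x)*z)\le H(x'-x)$ for either operation $*$. Entropy errors therefore at most add within an iteration, and we obtain an $(N,\eta)$-run with $\eta=d^2h_2(1/m)$. The final quantized evaluation of $B$ also has error at most $\eta$.

A polynomial choice of $m$ gives $\eta\le1/(9w^2)$, and each binary operation costs $O(m^2)$. This proves part 1.

For part 2, Lem. 1 shows that $M(\varepsilon)$ is non-decreasing, so $M(\varepsilon)=0$ for $\varepsilon<\varepsilon^*$. It suffices to prove that

$$M(\varepsilon)\ge(\delta/2)^9d^{-27}\qquad\text{for }\varepsilon^*+\delta<\varepsilon\le1. \tag{11}$$

Indeed, part 1 can then distinguish this bound from zero at each point of a grid of spacing $\delta$, which locates $\varepsilon^*$ to within $2\delta$.

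We use the Bhattacharyya parameter $\beta(x)=\int\sqrt{1-\tau^2}\,dx$. It is multiplicative under $\circledast$ and subadditive under $\boxtimes$ [19]. Jensen's inequality and $4p(1-p)\le h_2(p)\le2\sqrt{p(1-p)}$ give

$$\beta^2\le1-\mu_1\le H\le\beta.$$

Let $\varepsilon'=\varepsilon-\delta$, and let $x$ be a fixed point at $\varepsilon'$ with negative potential. Put $y=g(x)$, $\kappa=dK(x)$, and $X=\max_k\beta(x_k)$. Since $U(\mathbf 0)=0$, we have $X>0$. Since the bit degrees are at least three, $X\le(dX)^2$, and so $X\ge d^{-2}$.

Suppose edges $k$ and $l$ share a check. Setting all other coordinates to $\Delta_\infty$ and using the monotonicity of $K$ gives

$$\kappa\ge H(x_k\circledast x_l)\ge\beta(x_k)^2\beta(x_l)^2.$$

At each check, all inputs but one therefore have $\beta\le\kappa^{1/4}$. The fixed-point equation now gives $X\le\sqrt{\varepsilon'}\,(X+d\kappa^{1/4})$. Since $1-\sqrt{\varepsilon'}\ge\delta/2$, we obtain $\kappa\ge(\delta/2)^4d^{-12}$.

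The potential is negative, so $F(y)>K(x)$, and some bit has $H(z_v)\ge\kappa/d$. The duality rule and the first term of the moment expansion give

$$H\big((c_\varepsilon-c_{\varepsilon'})\circledast z_v\big)\ge\frac\delta2\big(1-\mu_1(z_v)\big)\ge\frac\delta2\Big(\frac\kappa d\Big)^2.$$

Raising the parameter from $\varepsilon'$ to $\varepsilon$ thus lowers $U(x)$ by at least $(\delta/2)\kappa^2d^{-3}$. At the new parameter, $x\preceq f(g(x))$, so Lem. 1 proves (11). ∎

### B. A Coupling Width Independent of the Protograph Size

**Corollary 3.** Consider a protograph with bit degrees at most $\ell$, and BMS channels $c_v$ for which $M=0$. Let $\ell/w<\delta\le1$. For the channels $(1-\delta)c_v+\delta\Delta_\infty$, coupled density evolution drives the BP entropy of every bit to zero. In particular, the coupled threshold on the BEC is at least $(1-\ell/w)\,\varepsilon^*$.

*Proof:* The new system has update $(1-\delta)f$ and functional $(1-\delta)F$. Let $a$ be the limit of its exact run, and put $x=a_\infty$ and $y=g(x)$. Then $x=(1-\delta)f(y)\preceq f(y)$, so Lem. 1 gives $U(x)\ge0$ for the original potential.

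The new potential at $x$ is $U(x)+\delta F(y)$. Apply Lem. 2 to the new system, with $R(a)=0$ and $B(a)\ge0$, to get

$$\delta F(y)\le\frac{\langle f(y),y\rangle}w=\frac1{wd}\sum_v\deg(v)\,H(c_v\circledast z_v)\le\frac\ell wF(y).$$

Thus $F(y)=0$, and $F(y_j)=0$ at every position because $y_j\preceq y$. A chain terminated at both ends is dominated by the half-infinite chain, so the conclusion holds for it too. ∎

### C. Low-Rank Matrix Estimation

Let $X_1,\dots,X_n$ be independent copies of a bounded random column vector $X\in\mathbb R^k$, with $\Sigma=\mathbb E XX^\top\ne0$. For $i<j$, one observes $\sqrt{\lambda/n}\,X_i^\top X_j$ in independent standard Gaussian noise, where $\lambda>0$. Lelarge and Miolane [20] proved that the mutual information divided by $n$ converges to

$$\mathcal I=\inf_{Q\succeq0}\Big\{I(\lambda Q)+\frac\lambda4\|\Sigma-Q\|^2\Big\}.$$

Here $\|\cdot\|$ is the Frobenius norm, and $I(S)$ is the mutual information between $X$ and $S^{1/2}X+Z$ for a standard Gaussian vector $Z$. This problem is in general non-convex. The function $I$ is concave with gradient $\frac12E(S)$, where the minimum mean-square error (MMSE) matrix $E(S)$ is continuous and non-increasing in the positive semidefinite order [21].

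Let $s=\lambda\|\Sigma\|^2/2$ and $\mathcal X=\mathcal Y=\{Q:0\preceq Q\preceq\Sigma\}$, with pairing $\langle Q,Q'\rangle=\operatorname{tr}(QQ')/\|\Sigma\|^2$. Define

$$f(Q)=\Sigma-E(\lambda Q),\qquad F(Q)=\langle\Sigma,Q\rangle-I(\lambda Q)/s,$$

$$g(Q)=Q,\qquad G(Q)=\tfrac12\langle Q,Q\rangle.$$

**Corollary 4.** For every rank $k$, the limit $\mathcal I$ can be found to within $\delta s$ from $O(\delta^{-4})$ evaluations of $E$ and one evaluation of $I$.

*Proof:* The system is admissible, and the objective above equals $s(\frac12+U(Q))$. The functional $F$ is convex on the whole positive semidefinite cone, so every $Q\succeq0$ satisfies

$$U(f(Q))\le U(Q)-\tfrac12\langle f(Q)-Q,\,f(Q)-Q\rangle.$$

Since $f(Q)\in\mathcal X$, the infimum is attained at a fixed point in $\mathcal X$. Thus $\mathcal I=s(\frac12-M)$, and Cor. 2 applies. ∎

**Remark 4.** If the coordinates of $X$ are i.i.d. and centered, then the multiples of the identity form an invariant subsystem. By Cor. 1, the infimum is attained on them. This reduction to rank one was studied by Barbier, Ko, and Rahman [22].

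## V. Conclusions

For every admissible system, the boundary value of the coupled chain approximates the Maxwell value. The worst-case error is of order $1/w+1/\sqrt T$, whatever the dimension. The minimization over fixed points in [4] can therefore be carried out without enumerating them, and the same is true for density evolution on BMS channels and for matrix-valued recursions.

The error is additive, so locating a threshold also requires a growth estimate such as (11). We have proved one only for protographs with bit degrees at least three on the BEC and BSC. Theorem 2 concerns the coupled recursion alone, and it leaves open whether another algorithm can treat all admissible systems in $o(\delta^{-2})$ rounds.
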